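# Equivalence and Identifiability of Attribute Hierarchies without Pure Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical latent attribute models (HLAMs) explain test responses through binary skills, some of which are prerequisites for others. Existing theory recovers the prerequisite graph by assuming that each skill has an item of its own. We ask what ambiguity remains without such items, and determine it exactly for main-effect HLAMs. Two hierarchies generate the same response distributions if and only if one is obtained from the other by reversing *blocks*, which are sets of attributes with a single entry and a single exit. Under rank conditions that require no zeros in the $Q$-matrix, these reversals account for every equivalent model that is no larger than the true one, and positive main effects exclude all of them. For unrestricted signs, we give a necessary and sufficient condition for generic identifiability. We also show that four-item marginals determine the hierarchy of an additive model under two explicit rank conditions, and we find the exact condition under which a $Q$-matrix identifies monotone all-effect models for every hierarchy.

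## 1. Introduction

Latent attribute models describe each subject by the presence or absence of several traits and are a standard tool of cognitive diagnosis (Maris, 1999; de la Torre, 2011). When the traits are skills, one skill may have to be acquired before another. A hierarchical latent attribute model (HLAM) records these prerequisites in a directed acyclic graph and gives probability zero to the patterns that violate them (Leighton et al., 2004; Templin and Bradshaw, 2014). The graph is often the main object of scientific interest.

Gu and Xu (2023) developed the identifiability theory of HLAMs. For models with main effects, their Theorem 3 recovers the hierarchy when the $Q$-matrix is known to contain an identity submatrix, so that every attribute has a *pure item*. They compare requirements of this kind with the constraints that remove rotations in factor analysis. The comparison raises a question that, to our knowledge, has not been studied. *What are the rotations of a hierarchical model? Which hierarchies are observationally equivalent, and what is needed to separate them?* For Bayesian networks, the corresponding question is answered by the theory of Markov equivalence (Verma and Pearl, 1990; Chickering, 1995). That theory does not apply here, because a hierarchy restricts the support of a distribution and imposes no conditional independence.

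Related work leaves the question open. Gu and Xu (2019) identify the permissible patterns when $Q$ is known, and Ma et al. (2023) build on their conditions to estimate hierarchies. Lee and Gu (2025) and Zhang et al. (2026) relax the need for pure items. However, their main theorems give positive probability to all $2^K$ patterns, which excludes every nonempty hierarchy. They also use the *subset condition* that no column of $Q$ dominates another (Kivva et al., 2021). Uniqueness results for linear models with binary factors require that no further binary variable be a linear function of the factors (Slawski et al., 2013; Jaffe et al., 2018). A single prerequisite $k\to\ell$ violates this requirement, since $\alpha_k-\alpha_\ell$ is then binary.

This paper answers the question for main-effect HLAMs with an arbitrary hierarchy. One graphical operation, block reversal, generates all the rotations. It can change the shape of the hierarchy and turn a leaf into an intermediate attribute. With positive main effects, the known identity submatrix can nevertheless be replaced by full column rank of the loadings. With unrestricted signs, we determine exactly which reversals a given $Q$-matrix fails to detect.

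Section 2 defines the models and the operation. Section 3 classifies equivalent hierarchies and gives sufficient conditions for identifiability, and Section 4 gives necessary and sufficient conditions under unrestricted signs. Section 5 treats additive and all-effect models, and Section 6 concludes. Proofs follow the references, in a supplement.

## 2. Model Setup and Examples

Write $[m]=\{1,\ldots,m\}$. A hierarchy $\mathcal E$ is a strict partial order on $K\ge1$ attributes. We write $k\to\ell$ if $k$ is a direct or indirect prerequisite for $\ell$, and $k\preceq\ell$ if $k=\ell$ or $k\to\ell$. Examples list only the generating arrows. The permissible patterns are
$$
\mathcal A(\mathcal E)=\{\alpha\in\{0,1\}^K:\ \alpha_k\ge\alpha_\ell\text{ whenever }k\to\ell\},\qquad N=|\mathcal A(\mathcal E)|.
$$
Each has a proportion $p_\alpha>0$, and the responses to $J$ binary items satisfy
$$
P(R=r)=\sum_{\alpha\in\mathcal A(\mathcal E)}p_\alpha\prod_{j=1}^J\theta_{j,\alpha}^{r_j}(1-\theta_{j,\alpha})^{1-r_j}.
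$$
In a *main-effect HLAM*,
$$
\theta_{j,\alpha}=f(\eta_j(\alpha)),\qquad \eta_j(\alpha)=\beta_{j,0}+\sum_{k=1}^K\beta_{j,k}\alpha_k. \tag{2.1}
$$
The link $f$ is a known, strictly increasing, real analytic map from an open interval into $(0,1)$. The logistic, exponential and identity links are included. Let $B=(\beta_{j,k})$ be the $J\times K$ loading matrix and $\beta_0$ the vector of intercepts. The binary matrix $Q$ marks the nonzero entries of $B$, and $S_j=\{k:q_{j,k}=1\}$. Quantities of an alternative model carry a bar. Identifiability is always understood up to relabeling of the attributes.

We adjoin two auxiliary nodes $s$ and $t$, with $s\to k\to t$ for every attribute $k$, and set $\alpha_s\equiv1$ and $\alpha_t\equiv0$.

**Definition 1 (Block).** A nonempty set $M\subseteq[K]$ is a *block* with *ends* $u,v\in([K]\cup\{s,t\})\setminus M$ if, for every $m\in M$ and every node $w\notin M$,
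$$
w\to m\iff w\preceq u,\qquad m\to w\iff v\preceq w .
$$
The block is *outer* if $(u,v)=(s,t)$, and *inner* otherwise.

Outer blocks are exactly the nonempty unions of connected components of $\mathcal E$.

**Definition 2 (Block Reversal).** To *reverse* a block $M$, reverse the arrows between its members, keep all other arrows, and recode the patterns by
$$
\alpha'_m=\alpha_u+\alpha_v-\alpha_m\quad(m\in M),\qquad \alpha'_k=\alpha_k\quad(k\notin M). \tag{2.2}
$$

The constraints linking $M$ to other nodes reduce to $\alpha_u\ge\alpha_m\ge\alpha_v$. The map (2.2) preserves these and reverses the inequalities within $M$. It is therefore an affine bijection onto the pattern set of the new hierarchy.

To reverse a block in a *model*, carry the proportions along this bijection. Put $\sigma_j=\sum_{m\in M}\beta_{j,m}$ and change the coefficients on $M\cup\{u,v\}$ to
$$
\beta'_{j,m}=-\beta_{j,m}\quad(m\in M),\qquad \beta'_{j,u}=\beta_{j,u}+\sigma_j,\qquad \beta'_{j,v}=\beta_{j,v}+\sigma_j. \tag{2.3}
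$$
Here $\beta_{j,s}$ means the intercept, and a coefficient of $t$ is discarded. Then $\eta'_j(\alpha')=\eta_j(\alpha)$, so the response distribution is unchanged. For an outer block, (2.2) is the familiar flip $\alpha_m\mapsto1-\alpha_m$. Inner blocks exist only under a nonempty hierarchy.

**Example 1.** In the fork $\{1\to2,\ 2\to3,\ 2\to4\}$, the set $\{2,3,4\}$ is a block with ends $1$ and $t$. Its reversal gives the diamond $\{1\to3,\ 1\to4,\ 3\to2,\ 4\to2\}$.

| Fork | 0000 | 1000 | 1100 | 1110 | 1101 | 1111 |
|---|---|---|---|---|---|---|
| **Diamond** | 0000 | 1111 | 1011 | 1001 | 1010 | 1000 |

The diamond is isomorphic neither to the fork nor to the fork with all its arrows reversed.

## 3. Equivalence and Identifiability of Attribute Hierarchies: Establishing Sufficiency

### 3.1 Characterizing the Equivalence Classes

Call two hierarchies *equivalent* if, for every $J$, they generate the same set of response distributions as $(\beta_0,B,p)$ varies.

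An arrow $a\to b$ on $[K]\cup\{s,t\}$ is *direct* if no node lies strictly between $a$ and $b$. The *exclusion graph* of $\mathcal E$ has the direct arrows as its vertices, and joins two of them when they lie on a common directed path. Equivalently, it joins them when their events $\{\alpha_a=1,\alpha_b=0\}$ are disjoint.

**Theorem 1.** *For two hierarchies $\mathcal E$ and $\bar{\mathcal E}$, the following statements are equivalent.*

*(a) $\mathcal E$ and $\bar{\mathcal E}$ are equivalent.*

*(b) $\bar{\mathcal E}$ is obtained from $\mathcal E$ by block reversals and a relabeling.*

*(c) Their exclusion graphs are isomorphic.*

*Moreover, every invertible affine map carrying $\mathcal A(\mathcal E)$ onto $\mathcal A(\bar{\mathcal E})$ is a composition of block reversals and a relabeling.*

**Remark 1.** Statement (c) plays the role of the skeleton and v-structures of Verma and Pearl (1990), and (b) that of the edge reversals of Chickering (1995). The last assertion describes all affine isomorphisms between the order polytopes of Stanley (1986). A block reversal is a twist of the Hasse diagram in the sense of Whitney (1933), so that assertion is a close relative of his 2-isomorphism theorem and its directed form (Thomassen, 1989). The refinement used in Section 4 is similarly related to the hypergraph version of Vertigan and Whittle (1997). Our proof relies on Stanley's description of the facets and on Gallai's theorem on comparability graphs.

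**Example 2.** The convergent hierarchy $1\to2\to\{3,4\}\to5\to6$ of Leighton et al. (2004) has five levels. Reversals only permute the levels, and they can move the two-attribute level to any position. The equivalence class thus contains exactly five nonisomorphic hierarchies, one with two ancestors and another with two leaves.

In contrast, $\{1,2\}\to3\to\{4,5\}$ and $\{1,2\}\to\{4,5\}\to3$ share the same $K$, the same $N$ and the same comparable pairs. They are not equivalent, because their exclusion graphs have eight and nine vertices.

### 3.2 Identifiability without Pure Items

For $I\subseteq[J]$, let $T_I$ be the matrix with entries $\prod_{j\in D}\theta_{j,\alpha}$, whose rows are indexed by $D\subseteq I$ and whose columns are indexed by $\alpha\in\mathcal A(\mathcal E)$. We use two conditions.

**A.** The items can be partitioned into $I_1,I_2,I_3$ so that $T_{I_1}$ and $T_{I_2}$ have rank $N$ and the columns of $T_{I_3}$ are distinct.

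**B.** The matrix $B$ has rank $K$.

Condition A is the usual requirement for recovering *unlabeled* latent classes (Allman et al., 2009). It does not say which pattern belongs to which class. We compare the true model with alternatives having $\bar N\le N$, as in Gu and Xu (2019), and $\bar K\le K$, as in Lee and Gu (2025).

**Theorem 2.** *Suppose a main-effect HLAM satisfies Conditions A and B. Consider all main-effect HLAMs with $\bar N\le N$ and $\bar K\le K$ that have the same response distribution.*

*(a) They are exactly the models obtained from it by block reversals and a relabeling.*

*(b) Up to relabeling, at most one of them has a loading matrix whose column sums are all positive.*

*In particular, when main effects are constrained to be nonnegative, $(K,Q,\mathcal E,\beta_0,B,p)$ is identifiable under every hierarchy.*

The following design condition is familiar from models without a hierarchy (Gu and Xu, 2020).

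**A$^\star$.** The matrix $Q$ contains two disjoint $K\times K$ submatrices with unit diagonals, and its remaining rows have no zero column.

**Corollary 1.** *Under Condition A$^\star$, the conclusions of Theorem 2 hold for every hierarchy, every $p$, and almost all coefficients supported on $Q$. This includes the all-one $Q$-matrix with $J=2K+1$.*

**Remark 2.** Conditions E and F in Theorem 3 of Gu and Xu (2023) imply our Condition A, as their proof shows, and an identity submatrix of $Q$ implies our Condition B. For model (2.1) with positive effects, Theorem 2 therefore extends their conclusion to tests with no pure item and no known entry of $Q$. Their proof that pure items are necessary concerns the conjunctive DINA model, which behaves differently in this respect.

**Example 3 (Rank $K-1$ Is Not Enough).** Let $a,c\in\mathbb R^9$ be small, linearly independent vectors with positive entries. Give $\{1\to3,\ 2\to3\}$ the loading columns $(a,\ a+c,\ c)$, and give $\{1\to2,\ 1\to3\}$ the columns $(a,\ c,\ a+c)$. In both models the five vectors $B\alpha$ are
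$$
0,\quad a,\quad a+c,\quad 2a+c,\quad 2a+2c.
$$
With matching intercepts and proportions, the response distributions agree. Each item takes five distinct values, so any four items give a $T$-matrix of rank five, by interpolation. Condition A holds and all effects are positive, yet the hierarchy is not identifiable.

## 4. Identifiability under Unrestricted Signs: Reaching Necessity

Negative effects occur with reverse-keyed items and with attributes that represent misconceptions. Without sign constraints, a rotation must be selected through the zeros of $Q$, either because they are known or because the sparsest model is preferred. Equation (2.3) suggests which reversals escape this selection.

**Definition 3 ($Q$-Free Block).** A block $M$ with ends $u,v$ is *$Q$-free* if every item with $S_j\cap M\neq\varnothing$ satisfies $\{u,v\}\subseteq S_j\cup\{s,t\}$.

Outer blocks are always $Q$-free. A sequence of other reversals could conceivably destroy some zeros and later restore them. The next theorem shows that, generically, such sequences produce no further model that is as sparse as the true one.

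**Theorem 3 (Necessary and Sufficient Conditions).** *Fix $(Q,\mathcal E)$. Suppose Condition A holds for some coefficients that vanish outside $Q$, as it does under Condition A$^\star$. For almost all coefficients and every $p$, the following statements hold among main-effect HLAMs with $\bar N\le N$ and no more nonzero loadings than the true model.*

*(a) The models with the same response distribution are exactly those obtained by $Q$-free block reversals and a relabeling. In particular, $K$ and $Q$ are identifiable.*

*(b) $(\mathcal E,\beta_0,B,p)$ is identifiable up to reversal of connected components if and only if no inner block is $Q$-free.*

*(c) Suppose the columns of $Q$ are distinct and are used to label the attributes. Then $\mathcal E$ itself is identifiable up to reversal of connected components if and only if no $Q$-free inner block contains an arrow.*

**Remark 3.** If an inner block is $Q$-free, the column of one of its ends dominates the columns of all its members. The subset condition thus implies the condition in (b). The converse is far from true: $\{1,2\}\to\{3,4\}$ has no inner block, so it satisfies (b) even when $Q$ is all ones.

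**Example 4.** Return to the fork in Example 1, and suppose every item measures all prerequisites of the attributes it measures. This is the restricted $Q$-matrix design that Gu and Xu (2023) study for the DINA model. The block $\{2,3,4\}$ is then $Q$-free. Under unrestricted signs, no such test separates the fork from the diamond, however long it is and even if $Q$ is known.

## 5. Identifiability of Additive and All-Effect HLAMs

### 5.1 Additive HLAMs

For the identity link, we can remove both Condition A and the bound $\bar N\le N$. Let $d(B)$ be the smallest number of nonzero entries of $Bc$ over $c\in\mathbb R^K\setminus\{0\}$. Let $w(\mathcal E)$ be the largest number of pairwise incomparable attributes.

**C.** After any one row of $B$ is deleted, two disjoint sets of $K$ linearly independent rows remain.

**D.** $d(B)\ge4$.

Condition C is the condition of Anderson and Rubin (1956), which identifies a linear factor model up to rotation.

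**Theorem 4.** *Suppose an HLAM with the identity link satisfies Conditions C and D. Consider an alternative with the identity link, $\bar K\le K$, and any number of patterns. Suppose the two models have the same marginal distribution on every set of at most four items.*

*(a) $(\bar{\mathcal E},\bar\beta_0,\bar B)$ is obtained from $(\mathcal E,\beta_0,B)$ by block reversals and a relabeling. A relabeling alone suffices if $B$ and $\bar B$ have positive column sums.*

*(b) If also $d(B)\ge w(\mathcal E)$ and the marginals on at most $w(\mathcal E)$ items agree, then the same map carries $p$ to $\bar p$.*

All the conditions on $B$ hold when $K\ge2$, $J\ge2K+1$, and every $K$ rows of $B$ are linearly independent. With positive effects, the hierarchy is then determined even if each subject answers only four randomly assigned items.

**Example 5 (The Number Four Is Sharp in Both Places).** Take $K=2$ and $\mathcal E=\varnothing$.

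First let $p$ be uniform, put $\xi=2\alpha-\mathbf 1$, and let $\theta_{\cdot,\alpha}=\frac12\mathbf 1+\Lambda\xi$, where $\Lambda$ has rank two and small positive entries. For a rotation $O$, the vectors $\xi$ and $O\xi$ have the same moments up to order three. Replacing $\Lambda$ by $\Lambda O$ preserves all three-item marginals, and it preserves positivity when $O$ is near the identity.

Next let three items have $\theta_{j,\alpha}=\frac12+a(\alpha_1+\alpha_2-1)$ and three have $\theta_{j,\alpha}=\frac12+b(\alpha_1-\alpha_2)$, where $0<b<a<\frac12$. Set $p_{00}=p_{11}=m/2$ and $p_{10}=p_{01}=(1-m)/2$. Condition C holds, the column sums are positive, and $d(B)=3$. The entire response distribution depends only on $a^2m$ and $b^2(1-m)$, so the parameters are not identifiable.

### 5.2 All-Effect HLAMs

All-effect models allow arbitrary interactions among the attributes in $S_j$ (de la Torre, 2011). Call such an HLAM *strictly monotone* if, for all permissible $\alpha,\alpha'$,
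$$
\theta_{j,\alpha}=\theta_{j,\alpha'}\iff \alpha\text{ and }\alpha'\text{ agree on }S_j,\qquad \alpha\le\alpha'\implies\theta_{j,\alpha}\le\theta_{j,\alpha'}. \tag{5.1}
$$
This class includes generic positive main-effect models with unknown, item-specific links. The relevant condition on $Q$ is the following.

**E.** There are no three distinct attributes $k,\ell,m$ with $Q_{\cdot,k}=Q_{\cdot,\ell}\le Q_{\cdot,m}$.

**Theorem 5.** *A strictly monotone HLAM satisfying Conditions A and E has identifiable $(K,Q,\mathcal E,\theta,p)$ among strictly monotone HLAMs with $\bar N\le N$ and $\bar K\le K$. Conversely, if $Q$ has no zero column and violates Condition E, identifiability fails on a nonempty open set of item parameters, already for $\mathcal E=\varnothing$.*

**Remark 4.** Condition E holds whenever the columns of $Q$ are distinct, even if they are nested. Lee and Gu (2025) and Zhang et al. (2026) also recover attributes from equalities among item parameters, an idea on which our proof builds. They need the subset condition and an empty hierarchy, but they assume less monotonicity than (5.1).

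## 6. Discussion

The rotations of a main-effect HLAM are generated by block reversals. A fitted hierarchy can therefore be assessed directly. If Conditions A and B hold and the effects are constrained to be positive, its arrows are identified and pure items are unnecessary. If signs are unrestricted, its $Q$-free blocks show which arrows the data cannot orient. They also suggest a repair: add an item that measures a member of an inner block and omits an attribute at one of its ends.

For nonlinear links, our results compare the true model with alternatives having no more patterns. We have removed that restriction only for the identity link. Removing it for the logistic link, and finding the sample size needed to recover the hierarchy, remain open.

---

# Supplementary Material

## S1. Technical Lemmas

For a node $u\ne t$, let $\downarrow\!u$ be the pattern possessing exactly the attributes $k\preceq u$. The set $\mathcal A(\mathcal E)$ is closed under coordinatewise minimum $\wedge$ and maximum $\vee$. For each $k$ it contains two patterns that differ only at $k$, namely $\downarrow\!k$ with and without $k$.

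We use Kruskal's (1977) theorem in the following form. The Kruskal rank of a matrix is the largest $r$ such that every $r$ columns are linearly independent. Suppose three matrices with columns $a_i,b_i,c_i$, $i\in[N]$, have Kruskal ranks summing to at least $2N+2$. Then any expression of $\sum_i a_i\otimes b_i\otimes c_i$ as a sum of at most $N$ rank-one arrays consists of the same $N$ arrays.

**Lemma 1.** *Suppose an HLAM satisfies Condition A, and an HLAM with $\bar N\le N$ has the same response distribution. Then some bijection between their pattern sets preserves the proportions and all item probabilities. Neither $Q$-matrix has a zero column.*

*Proof.* The probabilities $P(R_j=1\text{ for all }j\in D_1\cup D_2\cup D_3)$, for $D_i\subseteq I_i$, form the array
$$
\sum_\alpha p_\alpha\,T_{I_1}(\cdot,\alpha)\otimes T_{I_2}(\cdot,\alpha)\otimes T_{I_3}(\cdot,\alpha).
$$
Every column has entry one at $D=\varnothing$, so distinct columns are not proportional. The Kruskal ranks are thus $N$, $N$ and at least $2$, and the summands are unique. Each summand determines $p_\alpha$ and all $p_\alpha\theta_{j,\alpha}$. A zero column in either $Q$-matrix would give two classes the same item probabilities, contrary to Condition A. $\square$

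A *coding* of a finite set $\Omega$ is a hierarchy together with a bijection $x=(x_1,\ldots,x_K):\Omega\to\mathcal A(\mathcal E)$. Lemma 1 lets us view two models as two codings of one set of classes. Put $x_s=1$ and $x_t=0$. Then $u\preceq v$ if and only if $x_u\ge x_v$ on $\Omega$. The functions $1,x_1,\ldots,x_K$ are linearly independent, as one sees by evaluating them on the initial segments of a topological order.

For $S\subseteq[K]$, define
$$
V(S)=\operatorname{span}\{1,\ x_k:k\in S\}\subseteq\mathbb R^\Omega,\qquad V=V([K]).
$$
Let $F(S)$ be the set of functions $x_a-x_b$ for which $a\to b$ is direct *in the order restricted to* $S\cup\{s,t\}$. Given a possibly empty list $S_1,\ldots,S_J$, put
$$
F=F([K])\cup F(S_1)\cup\cdots\cup F(S_J).
$$
When the list is empty, every block counts as $Q$-free.

By linear independence, each $e\in F$ has a unique expression $x_{e^-}-x_{e^+}$. We regard $e$ as an *arc* from its tail $e^-$ to its head $e^+$. Since $F\supseteq F([K])$, a directed path of arcs leads from $a$ to $b$ exactly when $a\preceq b$. Define a strict partial order on $F$ by
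$$
e\lhd g\iff e^+\preceq g^- .
$$

**Lemma 2.**

*(a) The set of functions $F(S)$ is determined by the space $V(S)$.*

*(b) Two arcs $e,g$ are comparable if and only if $eg=0$ on $\Omega$.*

*(c) Two codings with the same set $F$ and the same order $\lhd$ differ by a relabeling.*

*(d) The abstract partial order $(F,\lhd)$ determines $\mathcal E$ up to isomorphism.*

*Proof.* (a) The projection of $\mathcal A(\mathcal E)$ onto $S$ is the pattern set of the restricted hierarchy. By Stanley (1986, Section 1), its convex hull is a full-dimensional polytope whose facet inequalities are exactly $\alpha_a\ge\alpha_b$, for the direct arrows on $S\cup\{s,t\}$. Hence the elements of $F(S)$ span precisely the extreme rays of the cone $\{h\in V(S):h\ge0\}$. Each is normalized to have maximum one. This description also holds for $S=\varnothing$, where $F(S)=\{1\}$.

(b) If $e\lhd g$, then $g=1$ forces $x_{e^+}=1$, and so $e=0$. If $e,g$ are incomparable, both equal one at the pattern $(\downarrow\!e^-)\vee(\downarrow\!g^-)$.

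(c) If $e\lhd g$, then $g\le x_{g^-}\le x_{e^+}$. Also, the arcs of a path from $e^+$ to $t$ sum to $x_{e^+}$. Therefore $x_{e^+}=\max\{g:e\lhd g\}$ pointwise, where an empty maximum is zero. Every attribute is a head, so the nonzero functions obtained in this way are exactly $x_1,\ldots,x_K$.

(d) The nonempty sets $\{g:e\lhd g\}$ are the sets $W_k=\{g:k\preceq g^-\}$, $k\in[K]$. Every attribute is a tail, so $k\preceq\ell$ if and only if $W_k\supseteq W_\ell$. $\square$

A subset $X$ of a partial order is *autonomous* if each element outside $X$ is below all of $X$, above all of $X$, or incomparable with all of $X$. We use the following known theorem.

**Lemma 3 (Gallai, 1967; Dreesen et al., 1985).** *If two partial orders on a finite set have the same comparable pairs, one can be transformed into the other in finitely many steps, each of which reverses the order within an autonomous subset.*

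**Lemma 4.** *Let $\lhd^*$ be a partial order on $F$ with the same comparable pairs as $\lhd$. Some sequence of $Q$-free block reversals produces a coding with the same spaces $V$ and $V(S_j)$, the same set $F$, and arc order $\lhd^*$.*

*Proof.* By Lemma 3 and induction, it suffices to realize the reversal of one autonomous set $X\subseteq F$. We may assume that $X$ contains a comparable pair. Let $M$ be the set of nodes that are both the head of an arc in $X$ and the tail of an arc in $X$. Then $M\subseteq[K]$.

**Step 1: $M$ is nonempty, and every arc incident with $M$ belongs to $X$.** If $e\lhd g\lhd e'$ with $e,e'\in X$, then $g\in X$ by autonomy. Thus a directed path whose first and last arcs belong to $X$ lies entirely in $X$. A comparable pair supplies such a path with at least two arcs, so $M\ne\varnothing$.

Let $e^+=m=(e')^-$ with $e,e'\in X$. If $g\notin X$ had tail $m$, then $e\lhd g$. Autonomy would give $e'\lhd g$, which is impossible for two arcs with the same tail. The argument for arcs with head $m$ is symmetric.

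**Step 2: $M$ is a block.** If $e$ is minimal in $X$, then $\{g:g\lhd e\}$ lies outside $X$. By autonomy, this set is the same for all minimal $e$. It determines $e^-$, which is the greatest head occurring in the set, or $s$ if the set is empty. All minimal arcs of $X$ therefore have a common tail $u$. We have $u\notin M$, since an arc of $X$ with head $u$ would precede them. Symmetrically, all maximal arcs have a common head $v\notin M$.

By the path property in Step 1, every nonminimal arc of $X$ has its tail in $M$, and every nonmaximal arc has its head in $M$. So each arc of $X$ has its tail in $M\cup\{u\}$ and its head in $M\cup\{v\}$. By Step 1, a directed path can then enter $M$ only from $u$ and leave $M$ only to $v$. Every $m\in M$ lies on a path from $s$ to $t$, so $u\to m\to v$. These two facts give Definition 1.

**Step 3: $M$ is $Q$-free.** Let $m\in S_j\cap M$. A maximal chain of $S_j\cup\{s,t\}$ through $m$ is a path of arcs from $F(S_j)$. By Step 2 it contains $u$ and $v$. Hence $M$ is $Q$-free, and its reversal preserves $V$ and every $V(S_j)$. By Lemma 2(a), it also preserves $F$.

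**Step 4: reversing $M$ reverses exactly $X$.** Mark the new coding with primes. Let $\tau$ exchange $u$ and $v$ and fix $M$ pointwise. For $a,b\in M\cup\{u,v\}$,
$$
x_a=x_u+x_v-x'_{\tau(a)},\qquad a\preceq b\iff\tau(b)\preceq'\tau(a).
$$
An arc $x_a-x_b$ of $X$ thus equals $x'_{\tau(b)}-x'_{\tau(a)}$. For $e,g\in X$, it follows that $e\lhd' g$ if and only if $g\lhd e$.

An arc $g\notin X$ has no endpoint in $M$ and keeps its endpoints. For $e\in X$, in either coding, $g$ precedes $e$ exactly when $g^+\preceq u$, and follows $e$ exactly when $v\preceq g^-$. Relations between two arcs outside $X$ are also unchanged. $\square$

**Lemma 5.** *Suppose two codings of $\Omega$ satisfy $V=\bar V$ and $V(S_j)=\bar V(\bar S_j)$ for every $j$ in a possibly empty list. Then the second is obtained from the first by $Q$-free block reversals and a relabeling that sends each $S_j$ to $\bar S_j$.*

*Proof.* By Lemma 2(a) and (b), the codings have the same arcs and the same comparable pairs of arcs. Lemma 4 makes their arc orders equal, and Lemma 2(c) then supplies the relabeling. The spaces $V(S_j)$ have been preserved, so linear independence shows that the relabeling sends $S_j$ to $\bar S_j$. $\square$

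## S2. Proofs of Results in Section 3

In this section the list of sets $S_j$ in Lemmas 2, 4 and 5 is empty, so $F=F([K])$.

*Proof of Theorem 1.* An invertible affine map between pattern sets gives two codings with $V=\bar V$. The final assertion is therefore Lemma 5.

Statement (b) implies (a) by (2.3), since reversals are invertible. The exclusion graph is the comparability graph of $(F,\lhd)$, which depends only on $V$ by Lemma 2(a) and (b). Hence (b) implies (c).

Assume (c), and transport the arc order of $\bar{\mathcal E}$ to $F$ along the graph isomorphism. Lemma 4 realizes this order by block reversals. By Lemma 2(d), the resulting hierarchy is isomorphic to $\bar{\mathcal E}$, which gives (b).

Finally, assume (a), with $\bar N\le N$ without loss of generality. Choose a model under $\mathcal E$ in which $B$ consists of three copies of $\varepsilon I_K$, for a small $\varepsilon>0$. The $T$-matrix of each copy consists of columns of a Kronecker product of invertible $2\times2$ matrices, so Condition A holds. By (a), some model under $\bar{\mathcal E}$ has the same distribution. Lemma 1 gives $\bar N=N$ and a common set of classes. On this set $\eta_j=\bar\eta_j$, because $f$ is injective. Thus
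$$
V=\operatorname{span}\{1,\eta_1,\ldots,\eta_J\}\subseteq\bar V, \tag{S.1}
$$
and $K\le\bar K$. Since $N=\bar N$, we may exchange the two hierarchies and obtain $\bar K\le K$. Equality therefore holds in (S.1), and Lemma 5 gives (b). $\square$

*Proof of Theorem 2.* (a) Lemma 1 and Condition B give (S.1), and $\bar K\le K$ forces $V=\bar V$. Lemma 5 relates the two codings by reversals and a relabeling. The functions $\eta_j$ and the class proportions determine the parameters in any given coding, so the parameters are related in the same way. Conversely, reversals preserve $K$, $N$ and the response distribution.

(b) Take two of these models with positive column sums. They have the same arcs and the same comparable pairs of arcs. They also share the function $h=\sum_j\eta_j$, and hence the numbers
$$
\mu(e)=\min\{h(\omega):e(\omega)=1\},\qquad e\in F.
$$
In either coding, $h=c_0+\sum_kc_kx_k$ with all $c_k>0$. The least pattern with $e=1$ is $\downarrow\!e^-$, so
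$$
\mu(e)=c_0+\sum_{k\in[K]:\,k\preceq e^-}c_k .
$$
If $e\lhd g$, then $e^-\to g^-$ and $g^-$ is an attribute, so $\mu(e)<\mu(g)$. Both codings therefore orient every comparable pair by increasing $\mu$. Their arc orders agree, and Lemma 2(c) applies.

For the last assertion, every model in (a) has a loading matrix of rank $K$. If that matrix is nonnegative, its column sums are positive. $\square$

*Proof of Corollary 1.* The admissible coefficients that vanish outside $Q$ form an open convex subset of a coordinate subspace. For a fixed partition of the items, Conditions A and B hold exactly where certain real analytic functions are nonzero. If either condition holds at one point of this set, it therefore holds almost everywhere.

Under Condition A$^\star$, make the two specified submatrices of $B$ equal to $\varepsilon I_K$. This gives Condition B and the two rank requirements of Condition A. For $\alpha\ne\alpha'$, some remaining item $j$ measures an attribute on which they differ, so $\eta_j(\alpha)-\eta_j(\alpha')$ is a nonzero linear form in its loadings. Choosing the remaining loadings small and outside finitely many hyperplanes completes Condition A. $\square$

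## S3. Proof of Theorem 3

**Step 1: the exceptional set.** By the analyticity argument above, Condition A holds almost everywhere. Only finitely many subspaces of $\mathbb R^\Omega$ are spanned by zero-one vectors. Any such subspace that does not contain $V(S_j)$ meets it in a proper subspace. The coefficients of item $j$ are linear coordinates on $V(S_j)$. Outside a further null set, therefore, every subspace that is spanned by zero-one vectors and contains $\eta_j$ also contains $V(S_j)$, for every $j$. Fix such coefficients.

**Step 2: part (a).** Match an alternative to the true model by Lemma 1. The space $\bar V(\bar S_j)$ is spanned by zero-one vectors and contains $\eta_j$. Hence $V(S_j)\subseteq\bar V(\bar S_j)$ and $|S_j|\le|\bar S_j|$. Since $\sum_j|\bar S_j|\le\sum_j|S_j|$, all these inclusions are equalities. Neither $Q$-matrix has a zero column, so summing the spaces over $j$ gives $V=\bar V$. Now apply Lemma 5.

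Conversely, (2.3) shows that a $Q$-free reversal keeps all nonzero loadings within $Q$.

**Step 3: reversal of components.** An inner block lies in one connected component, together with those of its ends that are attributes. After that component is reversed, it is still an inner block with the same attribute ends, whose roles as entry and exit are exchanged. Reversing other components does not affect it. Outer reversals thus preserve the collection of $Q$-free inner blocks, and preserve which of them contain an arrow.

**Step 4: part (b).** If no inner block is $Q$-free, Step 3 shows that every sequence in (a) consists of outer reversals.

Otherwise, reverse a $Q$-free inner block. The new coordinate $x_u+x_v-x_m$ involves at least two attributes, so it equals no $x_k$ and no $1-x_k$. This coding cannot result from outer reversals and relabeling. The classes have distinct vectors of item probabilities, so different codings give different parameters.

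**Step 5: part (c).** Reversing a block without arrows leaves the hierarchy unchanged. Together with Step 3, this proves sufficiency.

If a $Q$-free inner block contains an arrow $m\to m'$, its reversal changes that arrow. It preserves the arrow between $m$ and an attribute end. These two arrows belong to one component, so the result is not obtainable by reversing components. $\square$

## S4. Proofs of Results in Section 5

*Proof of Theorem 4.* Let $Z=\beta_0+B\alpha$ be the random vector of item probabilities, and define $\bar Z$ likewise. Conditional independence gives
$$
\mathbb E\prod_{j\in D}R_j=\mathbb E\prod_{j\in D}Z_j,\qquad D\subseteq[J]. \tag{S.2}
$$

**Step 1: the affine hulls agree.** This step is the argument of Anderson and Rubin (1956). By (S.2), the means of $Z$ and $\bar Z$ agree, as do the off-diagonal entries of their covariance matrices. Both matrices have rank at most $K$. The first equals $B\Sigma B^\top$, where $\Sigma=\operatorname{Cov}(\alpha)$ is positive definite.

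Fix $j$. By Condition C, choose disjoint sets $I,I'$ of $K$ items, both omitting $j$, such that $B_I$ and $B_{I'}$ are invertible. The minor with rows $I\cup\{j\}$ and columns $I'\cup\{j\}$ vanishes in both covariance matrices. It involves only one diagonal entry, whose cofactor is $\pm\det(B_I\Sigma B_{I'}^\top)\ne0$. Thus the diagonal entries agree as well.

The supports of $Z$ and $\bar Z$ therefore have the same $K$-dimensional affine hull $H$. It follows that $\bar K=K$ and that $\bar B$ has rank $K$. Each model supplies a system of affine coordinates on $H$, which we denote by $x$ and $\bar x$.

**Step 2: polynomial moments agree.** We claim that, for $r\le d(B)$, the products $z_D=\prod_{j\in D}z_j$ with $|D|\le r$ span all polynomials on $H$ of degree at most $r$. This fact is known for linear codes (Tohăneanu, 2010), and it has a short proof by induction on $r$.

By the induction hypothesis, a polynomial of degree at most $r$ is a sum of terms $z_D\,h$, with $|D|\le r-1$ and $h$ affine. Deleting the rows in $D$ leaves $B$ of rank $K$, because $|D|<d(B)$. So on $H$ the function $h$ is an affine function of the $z_j$ with $j\notin D$. This proves the claim.

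By (S.2) and Condition D, the vectors $Z$ and $\bar Z$ give the same expectation to every polynomial of degree at most four.

**Step 3: the supports agree.** The nonnegative quartic
$$
G=\sum_{k,\ell\in[K]:\ k\preceq\ell}x_\ell^2(1-x_k)^2
$$
vanishes exactly on the support of $Z$. Indeed, the terms with $k=\ell$ force binary coordinates, and the other terms impose the hierarchy. Since $\mathbb EG(\bar Z)=\mathbb EG(Z)=0$, the support of $\bar Z$ is contained in that of $Z$. The corresponding quartic of the alternative model gives the opposite inclusion.

The common support now has two codings with $V=\bar V$ and the same functions $\eta_j$. Lemma 5 and the argument for Theorem 2(b) prove (a).

**Step 4: the proportions agree.** Every function on $\mathcal A(\mathcal E)$ is a multilinear polynomial. Using $x_kx_\ell=x_\ell$ for $k\to\ell$, each monomial reduces to one in pairwise incomparable attributes. The indicator of any pattern is thus represented by a polynomial of degree at most $w(\mathcal E)$. Step 2 with $r=w(\mathcal E)$ proves (b). $\square$

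*Proof of Theorem 5.* For sufficiency, use Lemma 1 to regard the two models as codings of one set $\Omega$.

**Step 1: matching sets of attributes.** For $U\subseteq[K]$, let $\sim_U$ be the relation of agreeing on all $x_k$ with $k\in U$. The map $U\mapsto\sim_U$ is injective, because for every $k$ two patterns differ only at $k$. Clearly $\sim_{U\cup U'}$ is the intersection of $\sim_U$ and $\sim_{U'}$.

Also, $\sim_{U\cap U'}$ is the equivalence relation generated by $\sim_U$ and $\sim_{U'}$. To see this, let $\alpha,\alpha'$ agree on $U\cap U'$. Move from $\alpha$ down to $\alpha\wedge\alpha'$ and then up to $\alpha'$ through permissible patterns, changing one attribute at a time. Each changed attribute lies outside $U$ or outside $U'$.

Let $\mathcal L$ be the family generated by $\varnothing,S_1,\ldots,S_J$ under unions and intersections, and define $\bar{\mathcal L}$ likewise. By (5.1), the classes of $\sim_{S_j}$ are the level sets of item $j$, which the two models share. Hence there is a bijection $U\mapsto\bar U$ from $\mathcal L$ to $\bar{\mathcal L}$ under which $U$ and $\bar U$ define the same relation on $\Omega$. It preserves unions, intersections and $\varnothing$, and it sends $S_j$ to $\bar S_j$.

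**Step 2: recovering $K$ and $Q$.** The set $U_k=\bigcap_{j:k\in S_j}S_j\in\mathcal L$ consists of the attributes whose columns dominate column $k$. By Condition E, repeated columns occur only in pairs $\{k,\ell\}$, and $U_k=\{k,\ell\}$ for each such pair.

Number the paired attributes first, and then the unpaired attributes in order of nonincreasing column sum. For an unpaired $k$, we have $k\in U_k\subseteq[k]$. By induction, $[k-1]$ and $[k]$ belong to $\mathcal L$.

Each pair defines at least three classes, so its image in $\bar{\mathcal L}$ has at least two members. These images are disjoint. Each later inclusion $[k-1]\subsetneq[k]$ adds at least one member to the image. Since $\bar K\le K$, all these bounds are equalities. After relabeling the alternative, the bijection fixes every pair and every initial segment just described.

A pair is either contained in $S_j$ or disjoint from it, and the bijection preserves both properties. For an unpaired $k$, we have $k\in S_j$ exactly when $(S_j\cap[k])\cup[k-1]=[k]$. Thus $\bar Q=Q$.

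**Step 3: recovering the paired attributes.** Suppose $\gamma\le\gamma'$ are two values taken by $x_U=(x_k)_{k\in U}$ that differ at an attribute in $S_j$. Then
$$
\min_{x_U=\gamma}\theta_{j,\cdot}<\min_{x_U=\gamma'}\theta_{j,\cdot}. \tag{S.3}
$$
Indeed, let $\alpha'$ attain the right side and let $\alpha_U=\gamma$. The pattern $\alpha\wedge\alpha'$ takes the value $\gamma$ on $U$ and has a strictly smaller item probability, by (5.1). The same inequality holds for the alternative coding.

A pair divides $\Omega$ into the same three or four classes in both codings. By (S.3), the classes coded $00$ and $11$ are those with the least and greatest minimum. The remaining one or two classes are coded $10$ or $01$. The codings therefore agree on the pair, after its two labels are exchanged if necessary.

**Step 4: recovering the other attributes.** Let $k$ be unpaired, and suppose inductively that $x_i=\bar x_i$ for $i\in[k-1]$. Call a value $\gamma$ of $x_{[k-1]}$ *split* if both values of $x_k$ occur with it. By Step 2, the two codings have the same split values and divide each corresponding class into the same two parts. By (S.3), they assign the value one to the same part.

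Suppose $\gamma$ is not split. We claim that the constant value of $x_k$ on its class is one exactly when $\gamma$ dominates some split value. If the constant is one, then $\gamma$ dominates the restriction of $\downarrow\!k$ to $[k-1]$, which is split. Conversely, let $\gamma\ge\gamma'$ with $\gamma'$ split. Take $\alpha$ in the class of $\gamma$, and $\alpha'$ in the class of $\gamma'$ with $\alpha'_k=1$. Then $\alpha\vee\alpha'$ lies in the class of $\gamma$ and possesses $k$.

This criterion is the same in both codings, so $x_k=\bar x_k$. By induction the codings agree, and so do the hierarchies and all parameters.

**Step 5: necessity.** Suppose $Q_{\cdot,k}=Q_{\cdot,\ell}\le Q_{\cdot,m}$ for distinct $k,\ell,m$, and take $\mathcal E=\varnothing$. Let $\phi$ exchange $\alpha_k$ and $\alpha_\ell$ when $\alpha_m=0$, and fix the patterns with $\alpha_m=1$. Setting $\bar p_\alpha=p_{\phi(\alpha)}$ and $\bar\theta_{j,\alpha}=\theta_{j,\phi(\alpha)}$ preserves the response distribution. Every item measures either all of $k,\ell,m$ or neither of $k,\ell$. The first property in (5.1) is therefore preserved, with the same $Q$.

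Choose $\theta_{j,\alpha}=\frac12+\sum_{i\in S_j}b_i\alpha_i$, where the $b_i$ are small and positive, have distinct subset sums, and satisfy $b_m>b_k+b_\ell$. In both models, acquiring any measured attribute strictly increases the item probability. Both models thus satisfy (5.1), and they continue to do so on a neighborhood in the all-effect parameter space.

Since $Q$ has no zero column, different patterns have different vectors of item probabilities. The map $\phi$ is not a permutation of coordinates, so the two models do not differ by a relabeling. $\square$
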